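\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\D}{{\mathrm{d}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\rr}{\mathbf{r}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{The Boltzmann Order: One Entropy for All Microreversible Collision Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Markov kinetics with a given equilibrium has many Lyapunov functions that do not depend
on the rate constants, and so has every finite mass action mechanism with detailed
balance. This is the origin of the ``uncertainty of uncertainty'' in Gorban's Maxallent
approach. We prove that the ambiguity disappears for the Boltzmann equation in dimension
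$d\geq2$ when all microreversible collision kernels are admitted, including those that
are not Galilean invariant. Take an $L^1$-continuous curve of densities, on a finite time
interval, with constant mass, momentum and energy, on which Boltzmann's $H$ is finite and
never exceeds its initial value. Then this curve is a uniform limit of solutions of the
space homogeneous Boltzmann equation with the same initial density and with smooth {\em
time-independent} kernels. We also find all continuous limits of the graph of $H$ along
these solutions. It follows that, for given mass, momentum and energy, approximate
attainability is decided by $H$ alone, and every lower semicontinuous functional that
obeys the $H$-theorem for all kernels is a monotonic function of $H$. No trace form,
convexity or additivity is assumed. Maxallent therefore reduces to the classical Maxent.
The statements on attainability and uniqueness hold on the torus as well, with kernels
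that depend on position and time.
\end{abstract}

\end{frontmatter}

\section{Introduction\label{sec:intro}}

The first $H$-theorem was a theorem about a nonlinear equation. In 1872, Boltzmann
\cite{Boltzmann1872} showed that $H=\int f\ln f\,\D v$ cannot increase under binary
collisions. His argument needs the symmetry between direct and reverse collisions and no
other information about their rates. In this sense $H$ is a {\em universal} Lyapunov
functional. Jaynes \cite{Jaynes1957} made the same functional into a rule of inference,
Maxent. Soon afterwards, R\'enyi \cite{Renyi1961}, Csisz\'ar \cite{Csiszar1963} and
Morimoto \cite{Morimoto1963} found that linear Markov kinetics has a universal Lyapunov
function for every convex function of one variable. Each of these $f$-divergences has its
own conditional minimizers, and Markov kinetics does not tell us which to prefer.

Gorban \cite{Maxallent} proposed to let the kinetics define disorder. One distribution is
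more disordered than another if Markov processes with the given equilibrium lead from the
second to the first. This is the Markov order \cite{GorGorJudge2010}. It does not reduce
to the comparison of one entropy, or even of all $f$-divergences
\cite{Zylka1985,Maxallent,LostaglioKorzekwa2022}. Under moment conditions it has, in
general, a whole set of minimal elements. This is the {\em Maxallent} set of the
maximizers of all entropies, and its size is the ``uncertainty of uncertainty''.

The same definition makes sense for any reaction mechanism \cite{Gorban1979}, and
nonlinearity alone does not remove the ambiguity. Every finite mass action mechanism with
detailed balance has a rich family of non-classical Lyapunov functions that work for all
values of the equilibrium fluxes \cite{Gorban2014,Gorban2019}. It is remarked in
\cite{Gorban2019} that essentially only $H$ is left if all imaginable reactions, of all
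orders, are admitted. A dilute gas, however, has only binary collisions. Which order do
they generate, and how many entropies do they have? We answer both questions for the
class of all microreversible collision rates.

\subsection{The Boltzmann order}

Let $d\geq2$. For $v,w\in\R^d$ and a unit vector $\sigma$ put
$$V=\frac{v+w}{2},\quad z=\frac{v-w}{2},\quad z'=|z|\sigma,\quad v'=V+z',\quad w'=V-z'.$$
The quadruples $(v,w;v',w')$ are the {\em collisions}. They are exactly the solutions of
$\m(v)+\m(w)=\m(v')+\m(w')$, where $\m(v)=(1,v,|v|^2)$. The measure $\D\mu=\D v\,\D w\,\D
\sigma$, with normalized $\D\sigma$, is invariant under the exchanges
\begin{equation}\label{exchanges}
v\leftrightarrow w,\qquad v'\leftrightarrow w',\qquad (v,w)\leftrightarrow(v',w').
\end{equation}
A {\em kernel} is a bounded, measurable, compactly supported function $B\geq0$ of the
collision that is invariant under (\ref{exchanges}). The last of these symmetries is
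microreversibility. A kernel is {\em smooth} if it is the restriction of a function from
$C_c^\infty(\R^{4d})$. Kernels do not depend on time unless we say so. The space
homogeneous Boltzmann equation is
\begin{equation}\label{BE}
\boxed{\partial_t f=Q_B(f),\qquad
Q_B(f)(v)=\iint B\,\big(f(v')f(w')-f(v)f(w)\big)\,\D w\,\D\sigma.}
\end{equation}
As in the Markov order, the mechanism is fixed and each elementary process has its own
rate constant. In particular, $B$ may depend on the centre of mass velocity $V$.

Let $X$ be the set of non-zero $f\geq0$ with $(1+|v|^2+|\ln f|)f\in L^1$. Let $X_M$ be
its part with given mass, momentum and energy, $\int\m f\,\D v=M$. We use the $L^1$ norm
on $X_M$. By Scheff\'e's lemma, the norm with the weight $1+|v|^2$ gives the same
topology. If $f^*$ is the Maxwellian in $X_M$, then
$$H(f)-H(f^*)=\int\Big(f\ln\frac{f}{f^*}-f+f^*\Big)\D v\qquad(f\in X_M).$$
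The integrand is non-negative. Hence $H$ is lower semicontinuous on $X_M$, and $f^*$ is
its only minimizer.

For $f_0\in X_M$, equation (\ref{BE}) has a unique solution $f_t\in X_M$, and
\begin{equation}\label{Hthm}
H(f_t)\leq H(f_0)-\int_0^tD_B(f_s)\,\D s,\qquad
D_B(f)=\frac14\int B\,\Psi\big(f(v)f(w),f(v')f(w')\big)\,\D\mu .
\end{equation}
Here $\Psi(p,q)=(p-q)\ln(p/q)\geq0$, with $\Psi(0,0)=0$ and $\Psi=\infty$ if exactly one
argument is zero. This function is convex, lower semicontinuous and homogeneous of degree
one. The standard facts about (\ref{BE}) that we use are collected in the Appendix.

\begin{definition}\label{def:order}
For $f,g\in X_M$ we write $f\succ g$ if $g$ belongs to the smallest closed subset of
$X_M$ that contains $f$ and is positively invariant for (\ref{BE}) with every kernel.
This preorder is the Boltzmann order. A functional $F:X_M\to\R\cup\{+\infty\}$ is a
universal Lyapunov functional if it is lower semicontinuous and does not increase along
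the solutions of (\ref{BE}), for every smooth kernel.
\end{definition}

\subsection{The answer and the earlier work}

We prove that on $X_M$
\begin{equation}\label{answer}
\boxed{f\succ g\quad\Longleftrightarrow\quad H(f)\geq H(g),}
\end{equation}
so that every universal Lyapunov functional is a non-decreasing function of $H$. These
are consequences of a statement about whole trajectories (Theorem~\ref{th:main}). Every
continuous curve $g_t\in X_M$ $(0\leq t\leq1)$ with $H(g_t)\leq H(g_0)$ can be followed,
with any accuracy, by a solution of (\ref{BE}) that starts exactly at $g_0$. The gas is
isolated, and one smooth kernel serves for the whole motion. On the torus, the analogue
of (\ref{answer}) holds for kernels that depend on position and time
(Theorem~\ref{th:torus}).

The closest uniqueness theorems are those of McKean \cite{McKean1963} for Kac's model and
of Vedenyapin \cite{Vedenyapin1977} for the Boltzmann equation. They single out $H$ among
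functionals of a prescribed integral form. We prescribe no form but ask for monotonicity
under more kernels, so neither result contains the other. Particular kernels do have
other Lyapunov functionals: Tanaka's functional for Maxwell molecules \cite{Tanaka1978},
and the Fisher information for a wide class of physical interactions \cite{ISV2024}.
Silvestre \cite{Silvestre2026} used a sharply concentrated kernel to show that the
entropy production is not always monotone. Controllability of the Boltzmann equation
through the kernel appears in the theory of large deviations \cite{BBBH2025}. There the
control depends on time and need not be microreversible, so the $H$-theorem does not
restrict it. A collapse of many entropies to one, by a different mechanism, is known for
thermal operations with correlated catalysts \cite{Mueller2018}.

The dependence of $B$ on $V$ cannot be dropped from (\ref{answer}); see
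Remark~\ref{rem:galilei}. We do not classify the Lyapunov functionals of the smaller
family of Galilean invariant kernels.

\subsection{Main tool: hidden components}

A finite discrete velocity model is a finite mass action mechanism and has non-classical
Lyapunov functions. The continuum offers more. A small cube of velocities can be divided
into finely interlaced subsets of arbitrary relative volumes, and a kernel can treat
these subsets as different chemical components with the same velocity. Components of very
small volume are hardly visible in $L^1$, but they can control the others. We use three
kinds of them. A {\em store} keeps a prescribed part of $H$ in a very small mass. {\em
Carriers} couple many collisions into one reaction of high order. A {\em clock} switches
these reactions on and off. All hidden components start with the density of their cube,
so no preparation of the initial state is needed.

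Two classical ideas enter. One is the study of paths restricted only by the conservation
laws and the monotonicity of $H$ \cite{Gorban1984,GorbanTree2013}. The other is the
production of reactions of high order from fast intermediates present in small amounts
\cite{Wilhelm2000,GorbanShahzad2011}. In Sec.~\ref{sec:networks} we build the finite
network, in Sec.~\ref{sec:kernels} we embed it into (\ref{BE}), and in
Sec.~\ref{sec:equiv} we prove the main theorem.

\section{Binary networks with hidden components\label{sec:networks}}

Consider finitely many components $A_i$, each with a velocity $v_i\in\R^d$ and a {\em
volume} $\theta_i>0$. A state is a vector of densities $x_i\geq0$. The {\em amount} of
$A_i$ is $\theta_ix_i$, and
$$M(x)=\sum_i\theta_ix_i\m(v_i),\qquad H(x)=\sum_i\theta_ix_i\ln x_i.$$
A reaction $A_i+A_j\rightleftharpoons A_k+A_l$ is a collision if $(v_i,v_j;v_k,v_l)$ is
one. Coinciding indices or velocities are allowed. With a rate constant $\kappa\geq0$,
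this reaction converts the amount $\kappa(x_ix_j-x_kx_l)$ per unit time from left to
right. A {\em binary network} is a finite list of collisions with constant $\kappa$'s.
After symmetrization, its equations are
\begin{equation}\label{network}
\boxed{\theta_i\frac{\D x_i}{\D t}=\sum_{j,k,l}K_{ijkl}(x_kx_l-x_ix_j),}
\end{equation}
where $K\geq0$ is supported on collisions and is invariant under $i\leftrightarrow j$,
$k\leftrightarrow l$ and $(i,j)\leftrightarrow(k,l)$. Solutions are non-negative,
conserve $M$ and exist for all $t\geq0$. Each $x_i$ is analytic and satisfies $\dot
x_i\geq-Cx_i$. Hence it is either positive for all $t>0$ or identically zero, and in the
latter case $K_{ijkl}x_kx_l\equiv0$ for all $j,k,l$. Therefore
\begin{equation}\label{networkH}
H(x(0))-H(x(t))=\frac14\int_0^t\sum_{i,j,k,l}K_{ijkl}\Psi(x_ix_j,x_kx_l)\,\D s,
\end{equation}
even if some initial densities vanish.

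A {\em splitting} of a finite set $\Lambda\subset\R^d$ is a system of components with
$v_i\in\Lambda$ and $\sum_{v_i=a}\theta_i=1$ for every $a\in\Lambda$. Non-negative
vectors $y\in\R^\Lambda$ are regarded as states of the trivial splitting, with one
component per velocity. The {\em lift} of $y$ to a system of components is $x_i=y_{v_i}$.
A {\em box} is a translate of $\delta(\{1,\dots,n_1\}\times\dots\times\{1,\dots,n_d\})$
with $\delta>0$ and all $n_j\geq3$. A sub-box is a box inside it with the same spacing.

\begin{proposition}\label{prop:network}
Let $\Lambda$ be a box, and let $y^0\in\R^\Lambda$ be non-negative and positive on a
sub-box. Let $y^1,\dots,y^N$ $(N\geq1)$ be positive vectors with $M(y^k)=M(y^0)$, and let
$$H(y^0)=h^0>h^1>\dots>h^N,\qquad H(y^k)<h^k\quad(k\geq1).$$
Denote by $y(t)$ and $h(t)$ the piecewise linear interpolations with nodes $t=k/N$. For
every $\varepsilon>0$ there is a binary network on a splitting of $\Lambda$ whose
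solution, started at the lift of $y^0$, satisfies
\begin{equation}\label{track}
\sum_i\theta_i|x_i(t)-y_{v_i}(t)|<\varepsilon,\qquad |H(x(t))-h(t)|<\varepsilon
\qquad(0\leq t\leq1).
\end{equation}
\end{proposition}

The proof takes four lemmas. We start with one {\em main} component of volume $1$ for
each $a\in\Lambda$, add components of small volume, and normalize the volumes at the very
end. The initial state is always the lift of $y^0$. The first lemma is of a type familiar
from discrete velocity models \cite{BobylevCercignani1999}.

\begin{lemma}\label{lem:box}
Let $\Lambda$ be a box.
(i) If $P\subset\Lambda$ contains a sub-box, and $a,b\in P$ implies $a',b'\in P$ for
every collision $(a,b;a',b')$ in $\Lambda$, then $P=\Lambda$.
(ii) If $\psi(a)+\psi(b)=\psi(a')+\psi(b')$ for every collision in $\Lambda$, then
$\psi=\lambda\cdot\m$ for some $\lambda\in\R^{d+2}$.
\end{lemma}
\begin{proof}
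Let $e_1,\dots,e_d$ be the lattice steps. We use the collisions
$$(p+e_j,p-e_j;\,p+e_i,p-e_i)\quad(i\neq j),\qquad
(p+e_i,q;\,p,q+e_i)\quad(p_i=q_i).$$
(i) Take a maximal sub-box in $P$ and suppose that it can be extended within $\Lambda$,
say in the direction $e_1$. On the corresponding face choose $p$ such that $p\pm e_2$ lie
on this face too. The first collision gives $p+e_1\in P$. The second then gives $q+e_1\in
P$ for every $q$ on the face. This contradicts maximality.

(ii) By the second collision, $\psi(p+e_i)-\psi(p)$ depends on $p_i$ only, so
$\psi(p)=\sum_i\psi_i(p_i)$. By the first, all second differences of all $\psi_i$ are
equal to one constant.
\end{proof}

A {\em composite reaction} is a finite list of collisions, with repetitions allowed, that
are performed together. Let $\alpha_i$ and $\beta_i$ count the occurrences of $A_i$ on
their left and right sides, and write $x^\alpha=\prod_ix_i^{\alpha_i}$. A continuous
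piecewise linear curve of states $\xi(t)$ is {\em admissible} if for each of its pieces
there are a composite reaction and a constant $c>0$ such that
\begin{equation}\label{admissible}
\theta_i\dot\xi_i=c(\beta_i-\alpha_i)\ \mbox{ for all }i,\qquad
\xi^\alpha>\xi^\beta\ \mbox{ on the closed piece}.
\end{equation}
For positive states, $\D H/\D t=c\ln(\xi^\beta/\xi^\alpha)$ on such a piece, so the
inequality says that $\D H/\D t<0$.

\begin{lemma}[The store]\label{lem:store}
Under the assumptions of Proposition~\ref{prop:network}, one can add to the main
components one component of arbitrarily small volume so that some admissible curve
$\xi(t)$, started at the lift of $y^0$, satisfies (\ref{track}). On this curve, one main
density $\xi_{a_0}$ is always positive.
\end{lemma}
\begin{proof}
If $y^0$ is not positive, Lemma~\ref{lem:box}(i) gives a collision with
$y^0_ay^0_b>0=y^0_{a'}y^0_{b'}$. A short move along it is admissible and enlarges the
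support. After finitely many such moves we reach a positive vector $\hat y^0$, staying
arbitrarily close to $y^0$. In particular, we may assume $H(\hat y^0)>h^1$. If $y^0$ is
positive, put $\hat y^0=y^0$. Let $\hat y(t)$, $\hat h(t)$ be the interpolations with
$(y^0,h^0)$ replaced by $(\hat y^0,H(\hat y^0))$. Then $\hat y$ is positive, $\hat h$
strictly decreases, and $H(\hat y(t))<\hat h(t)$ for $t>0$ by convexity.

Since $y^0$ and $\hat y^0$ have equal masses, there is $a_0$ with
$\zeta:=y^0_{a_0}\geq\hat y^0_{a_0}>0$. Add a component $Z$ with velocity $a_0$ and
volume $\theta$. Its initial density is $\zeta$, and it takes no part in the moves above.
Fix a small $\bar q$ with $0<\bar q<\min_t\hat y_{a_0}(t)$. For $0\leq q\leq\bar q$, let
$x(t,q)$ be the state obtained from $(\hat y(t),\zeta)$ by moving the amount $q$ from
$A_{a_0}$ to $Z$. Consider the equation
\begin{equation}\label{charge}
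G(t,q):=H(x(t,q))-\theta\zeta\ln\zeta=\hat h(t).
\end{equation}
The function $G$ is strictly convex in $q$, and $G(t,0)=H(\hat y(t))$. The contribution
of $Z$ to $H$ is $(\theta\zeta+q)\ln(\zeta+q/\theta)$. Hence $G(t,\bar q)>\hat h(t)$ for
all $t$ if $\theta$ is small. So (\ref{charge}) has exactly one root in $[0,\bar q]$ for
$t>0$. For $t=0$ the only root is $q=0$, because $\partial_qG(0,0)=\ln(\zeta/\hat
y^0_{a_0})\geq0$. By uniqueness and compactness, the root $q(t)$ is continuous.

The curve $x(t,q(t))$ is positive, has constant $M$, and its entropy $\hat
h(t)+\theta\zeta\ln\zeta$ strictly decreases. Its distance from $\hat y(t)$, measured as
in (\ref{track}), is at most $2\bar q+O(\theta)$. It remains to approximate it by
admissible curves with the same starting point.

On the set of positive states with given $M$, the only critical point of $H$ is its
minimizer. The curve can meet it only at $t=1$, so we discard a short final arc. Near
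every remaining point, $H$ is one of the coordinates of a smooth chart with convex image.
Divide the curve into short arcs and replace each by a straight segment in such a chart.
This gives a piecewise smooth curve with $\D H/\D t$ negative and bounded away from zero.
A sufficiently fine inscribed broken line has $\D H/\D t<0$ on each closed piece, and
this property survives small changes of the increments.

The increments of the amounts lie in the space $\{\gamma:\sum_i\gamma_i\m(v_i)=0\}$. By
Lemma~\ref{lem:box}(ii) and the collision $A_{a_0}+A_{a_0}\rightleftharpoons A_{a_0}+Z$,
this space is spanned by the vectors $\beta-\alpha$ of single collisions. Replace each
increment by a nearby rational combination of these vectors. Since collisions can be
written in either direction, such a combination is a positive multiple of $\beta-\alpha$
for a composite reaction. The new broken line is admissible. Finally, perform the initial
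moves in a short time $\tau$ and rescale the rest of the curve to $[\tau,1]$.
\end{proof}

A {\em gate} is a transition $A_i\rightleftharpoons A_k$ between components with equal
velocities. Its flux is $\kappa(t)(x_i-x_k)$, where $\kappa(t)\geq0$ is a prescribed
bounded measurable function.

\begin{lemma}[The carriers]\label{lem:carriers}
Let $\xi$ be the curve of Lemma~\ref{lem:store}. One can add a fixed number of components
of volume $\vartheta$, and choose collisions with constant rate constants and gates, so
that for $\vartheta\to0$ the old densities converge to $\xi$ uniformly on $[0,1]$ and the
new densities remain bounded.
\end{lemma}
\begin{proof}
Each piece of $\xi$ receives its own chain of new components. Let its composite reaction
consist of the collisions $A_{i_\nu}+A_{j_\nu}\rightleftharpoons A_{k_\nu}+A_{l_\nu}$,
$\nu=1,\dots,n$. We include in this list the trivial collision with all four components
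equal to $A_{a_0}$, which does not affect (\ref{admissible}). Put $j_{n+1}=j_1$.
Introduce $T_0,\dots,T_{2n}$, where $T_{2\nu}$ has the velocity of $A_{j_{\nu+1}}$ and
$T_{2\nu-1}$ has the velocity of $A_{l_\nu}$. Then
$$T_{2\nu-2}+A_{i_\nu}\rightleftharpoons T_{2\nu-1}+A_{k_\nu},\qquad
T_{2\nu-1}+A_{j_{\nu+1}}\rightleftharpoons T_{2\nu}+A_{l_\nu}$$
are collisions; the second merely exchanges two velocities. Give them the rate constant
$1/\vartheta$. Close the chain by a gate $T_{2n}\rightleftharpoons T_0$, whose rate
$\kappa(t)$ will not depend on $\vartheta$.

Write the $s$th step as $T_{s-1}+A_{p_s}\rightleftharpoons T_s+A_{q_s}$. Then
$\prod_sx_{p_s}=x^\alpha$ and $\prod_sx_{q_s}=x^\beta$. The densities $u_s$ of $T_s$ obey
$$\vartheta\dot u_s=J_s-J_{s+1}\quad(0\leq s\leq2n),$$
where
$$J_s=\vartheta^{-1}(u_{s-1}x_{p_s}-u_sx_{q_s})\quad(1\leq s\leq2n),\qquad
J_0=J_{2n+1}=\kappa(t)(u_{2n}-u_0).$$
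The sum $Y=\sum_su_s$ is constant and independent of $\vartheta$, so the $u_s$ are
bounded. Also $Y\geq y^0_{a_0}>0$. Summing the equations gives
$\int_0^tJ_s=\int_0^tJ_0+O(\vartheta)$, uniformly in $t$. Consequently,
\begin{gather}
\theta_i\big(x_i(t)-x_i(0)\big)=\sum_{\rm chains}(\beta_i-\alpha_i)
\int_0^t\kappa\,(u_{2n}-u_0)+O(\vartheta),\label{slow}\\
\int_0^t(u_{s-1}x_{p_s}-u_sx_{q_s})=O(\vartheta).\label{fast}
\end{gather}
By (\ref{slow}) and the Arzel\`a--Ascoli theorem, every sequence $\vartheta\to0$ has a
subsequence on which $x$ converges uniformly and $u$ converges weakly$^*$ in $L^\infty$.
Keep the notation $x,u$ for the limits. By (\ref{fast}), $u_{s-1}x_{p_s}=u_sx_{q_s}$
almost everywhere. Where $x^\alpha>0$, these relations and $\sum_su_s=Y$ give
$$u_{2n}-u_0=\Gamma(x):=Y\,\Big(1-\frac{x^\beta}{x^\alpha}\Big)
\Big(\sum_{s=0}^{2n}\prod_{s'>s}\frac{x_{q_{s'}}}{x_{p_{s'}}}\Big)^{-1}.$$
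The function $\Gamma$ is locally Lipschitz on $\{x\geq0: x^\alpha>0\}$. By
(\ref{admissible}), it is positive on the closed piece of $\xi$ to which the chain
belongs.

Choose $\kappa(t)=c/\Gamma(\xi(t))$ on the time interval of this piece, and $\kappa(t)=0$
at other times. On this interval the other gates are closed. So, as long as $x^\alpha>0$,
the limit solves $\theta_i\dot x_i=\kappa(t)\Gamma(x)(\beta_i-\alpha_i)$. The curve $\xi$
solves the same equation. By uniqueness, applied to the pieces in turn, every limit
equals $\xi$.
\end{proof}

Now we remove the dependence on time. The construction uses Bernstein polynomials, which
have also served for computation by reaction networks \cite{Salehi2017}.

\begin{lemma}[The clock]\label{lem:clock}
In the system of Lemma~\ref{lem:carriers}, with $\vartheta$ fixed, the gates can be
replaced by collisions with new components and with constant rate constants. This can be
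done with an arbitrarily small change of the old densities on $[0,1]$, and with
arbitrarily small contributions of the new components to the total volume, the total
amount and $H$.
\end{lemma}
\begin{proof}
There is a collision $(a,b;a',b')$ in $\Lambda$ with $y^0_ay^0_b>y^0_{a'}y^0_{b'}$.
Indeed, otherwise all collisions are balanced, and Lemma~\ref{lem:box} shows that $y^0$
is positive and $\ln y^0=\lambda\cdot\m$. Then $y^0$ minimizes $H$ for the given $M$,
which contradicts $H(y^1)<H(y^0)$.

Add components $E_0,\dots,E_4$ of volume $\vartheta_1$ with velocities $a,a,b,a',b'$ and
densities $k_0,\dots,k_4$. Add components $R_0,\dots,R_n$ with velocity $a$, volumes
$\vartheta_2\binom nj$ and densities $r_j$. Introduce the collisions
$$E_1+E_2\rightleftharpoons E_3+E_4,\qquad R_j+E_0\rightleftharpoons R_{j+1}+E_1
\quad(0\leq j<n)$$
with rate constants $\vartheta_1$ and $\vartheta_2(n-j)\binom nj$, respectively. Then
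$$\dot r_j=j(r_{j-1}k_0-r_jk_1)+(n-j)(r_{j+1}k_1-r_jk_0),\qquad r_j(0)=y^0_a>0.$$
Substitution shows that the solution is
\begin{equation}\label{binomial}
r_j=2^ny^0_a\,p^j(1-p)^{n-j},\qquad\mbox{where}\quad\dot p=k_0(1-p)-k_1p,\quad p(0)=1/2.
\end{equation}
Let $\vartheta_2/\vartheta_1\to0$ with $n$ fixed. This is a regular perturbation. In the
limit, $k_0\equiv y^0_a$ and $\dot k_1=-(k_1k_2-k_3k_4)$. The last bracket stays
positive, since its derivative is $-(k_1+k_2+k_3+k_4)(k_1k_2-k_3k_4)$. Thus $\dot k_1<0$.
The limit function $p$ does not depend on $n$ or $\vartheta_1$, takes values in $(0,1)$,
and satisfies
$$\dot p(0)=0,\qquad\ddot p=-(k_0+k_1)\dot p-\dot k_1p .$$
Hence $\dot p>0$ for $t>0$.

The old densities range over a compact set, so by Gronwall's inequality they depend
continuously on the gate rates in $L^1(0,1)$. We may therefore assume that each rate
$\kappa$ is continuous. Since $p$ is strictly increasing, $\kappa(t)=\phi(p(t))$ for a
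continuous $\phi\geq0$ on $[0,1]$. Replace the gate $A_i\rightleftharpoons A_k$ by the
collisions
$$A_i+R_j\rightleftharpoons A_k+R_j\quad\mbox{with rate constants}\quad
\frac{\phi(j/n)}{2^ny^0_a}\binom nj\qquad(0\leq j\leq n).$$
They do not change the $r_j$. By (\ref{binomial}), they act as a gate whose rate is the
$n$th Bernstein polynomial of $\phi$, evaluated at $p$. Choose $n$ large, then
$\vartheta_1$ and $\vartheta_2/\vartheta_1$ small. For fixed $n$ the new densities are
bounded, so their contributions vanish together with their volumes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:network}]
Lemmas~\ref{lem:store}--\ref{lem:clock} give a binary network that satisfies
(\ref{track}) with $\varepsilon/2$, and in which the added components have arbitrarily
small total volume $\lambda$. Add inert components to make the total volume $1+\lambda$
at every velocity. Then divide all volumes and all rate constants by $1+\lambda$. The
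densities do not change, and the two quantities in (\ref{track}) increase by at most
$O(\lambda)$.
\end{proof}

\section{From networks to collision kernels\label{sec:kernels}}

Let $C_\ell=[-\ell/2,\ell/2]^d$. For small $\ell$, the set $U=\Lambda+C_\ell$ is a
disjoint union of cubes. We show that on $U$ the Boltzmann equation can imitate any
binary network. The initial density need not be bounded or continuous.

\begin{proposition}\label{prop:kernel}
Let $f\in X$, and let the finite set $\Lambda$ consist of Lebesgue points of $f$ and
$f\ln f$. Let $x(t)$ solve (\ref{network}) on a splitting of $\Lambda$, with
$x_i(0)=f(v_i)$. For every $\varepsilon>0$ and all sufficiently small $\ell$, there are a
partition of $U$ into sets $U_i\subset v_i+C_\ell$ and a kernel $B$ supported in $U^4$
such that the solution of (\ref{BE}) with $f_0=f$ satisfies, for $0\leq t\leq1$,
\begin{gather}
\big|\ell^{-d}|U_i|-\theta_i\big|<\varepsilon,\qquad
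\ell^{-d}\sum_i\int_{U_i}|f_t-x_i(t)|<\varepsilon,\label{real1}\\
\ell^{-d}\int_Uf_t\ln f_t>H(x(t))-\varepsilon,\qquad
\ell^{-d}\Big(\int_Uf\ln f-\int_0^tD_B(f_s)\,\D s\Big)<H(x(t))+\varepsilon.\label{real2}
\end{gather}
\end{proposition}
\begin{proof}
Let $L>16$ be a large parameter and $\eta=\ell/L$. The constants $C$, and those in
$O(\cdot)$, depend on $d$, the network and $x$, but not on $L$ or $\ell$.

{\em The kernel.} Take a function $0\leq\chi\leq1$ with Lipschitz constant $\sqrt
L/\ell$. Let it vanish outside $C_\ell$ and within distance $\ell/\sqrt L$ of $\partial
C_\ell$, and equal $1$ in $C_\ell$ at distance greater than $2\ell/\sqrt L$ from
$\partial C_\ell$. For $z_0\in\R^d$ put
$$\Sigma(z_0)=\{\omega:|\omega|=1,\ \big||z_0|\omega-z_0\big|<\eta\},\qquad
\Omega(z_0)=\{r\omega:|z_0|<r<|z_0|+\eta,\ \omega\in\Sigma(z_0)\}.$$
The set $\Omega(z_0)$ lies within distance $2\eta$ of $z_0$. Its volume $|\Omega|$ and
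the normalized area $|\Sigma|$ depend only on $|z_0|$ and $\eta$. For small $\eta$ we
have $|\Omega|\geq\eta^d/C$, also when $z_0=0$.

For $K_{ijkl}>0$ let $V_0=(v_i+v_j)/2$, $z_0=(v_i-v_j)/2$ and $z_0'=(v_k-v_l)/2$. Then
$|z_0|=|z_0'|$. The function
$$\rho_{ijkl}=\frac{1_{\Omega(z_0)}(z)\,1_{\Omega(z_0')}(z')}{2^d\,|\Omega|\,|\Sigma|}$$
satisfies
\begin{equation}\label{rho}
\int\rho_{ijkl}\,\D\sigma\leq C\eta^{-d},\qquad
\iint\rho_{ijkl}\,\D w\,\D\sigma=1\quad\mbox{for every }v.
\end{equation}
Given a partition $(U_i)$, define $B=\sum B_{ijkl}$, where
\begin{equation}\label{kernel}
\boxed{B_{ijkl}=K_{ijkl}\,\chi(V-V_0)\,\rho_{ijkl}\,
\frac{1_{U_i}(v)1_{U_j}(w)1_{U_k}(v')1_{U_l}(w')}{\theta_i\theta_j\theta_k\theta_l}.}
\end{equation}
The exchanges (\ref{exchanges}) permute the summands, so $B$ is a kernel. Where
$\rho_{ijkl}>0$, the five {\em offsets}
$$v-v_i,\quad w-v_j,\quad v'-v_k,\quad w'-v_l,\quad V-V_0$$
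are within $4\eta$ of each other. The values of $\chi$ at these offsets differ by at most
$4L^{-1/2}$.

{\em The partition.} Divide each cube $a+C_\ell$ into equal small cubes. Assign them
independently to the sets $U_i$ with $v_i=a$, with probabilities $\theta_i$. Put
$$\nu_{ijkl}(v)=\iint\rho_{ijkl}\,
\frac{1_{U_j}(w)1_{U_k}(v')1_{U_l}(w')}{\theta_j\theta_k\theta_l}\,\D w\,\D\sigma\leq C.$$
Fix $v$ with $\chi(v-v_i)>0$. Since $4\eta<\ell/\sqrt L$, the points $w,v',w'$ in this
integral lie in the cubes around $v_j,v_k,v_l$. For almost every collision they are
distinct, and for almost every pair of collisions all six points are distinct; here we
use $d\geq2$. Distinct points eventually lie in different small cubes as the mesh tends
to zero. By dominated convergence, the expectations of $\nu_{ijkl}(v)$ and
$\nu_{ijkl}(v)^2$ tend to $1$. Also $\ell^{-d}|U_i|\to\theta_i$ in probability. So, for
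given $L$ and $\ell$, we can fix a partition with
\begin{equation}\label{colour}
\big|\ell^{-d}|U_i|-\theta_i\big|\leq L^{-1/2},\qquad
\eta^{-d}\int\chi(v-v_i)\,|\nu_{ijkl}(v)-1|\,\D v\leq L^{-1/2}
\end{equation}
for all indices concerned.

{\em Stability.} The supremum of $B$ is large, and the usual $L^1$ estimate is of no use.
We use instead the norm
$$\|u\|_*=\sup_{y\in\R^d}\ \eta^{-d}\int_{U\cap\{|v-y|<\eta\}}|u|\,\D v .$$
If $|v-y|<\eta$ and $B_{ijkl}>0$, then each of $w,v',w'$ lies in a ball of radius $5\eta$
determined by $y$ and the indices. Hence, by the first part of (\ref{rho}),
\begin{equation}\label{bilinear}
\int_{|v-y|<\eta}B_{ijkl}\big(|u_1(v)u_2(w)|+|u_1(v')u_2(w')|\big)\D\mu
\leq C\eta^d\|u_1\|_*\|u_2\|_* .
\end{equation}
For the second term, first exchange $(v,w)$ with $(v',w')$.

Define an approximate solution on $U$ by
$$\bar f_t(v)=x_i\big(\chi(v-v_i)\,t\big)\qquad(v\in U_i).$$
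The functions $x_i$ are bounded and Lipschitz on $[0,1]$. Replace every value of $\chi$
in $Q_B(\bar f_t)(v)$ by $\chi=\chi(v-v_i)$ and use (\ref{network}). For $v\in U_i$ this
gives
$$Q_B(\bar f_t)(v)-\partial_t\bar f_t(v)=\frac{\chi}{\theta_i}\sum_{j,k,l}K_{ijkl}
\big(\nu_{ijkl}(v)-1\big)\,(x_kx_l-x_ix_j)(\chi t)+O(L^{-1/2}).$$
By (\ref{colour}), this residual is $O(L^{-1/2})$ in the norm $\|\cdot\|_*$. By
(\ref{bilinear}), the continuous function $e(t)=\|f_t-\bar f_t\|_*$ satisfies
$$e(t)\leq e(0)+CL^{-1/2}+C\int_0^t\big(e(s)+e(s)^2\big)\D s .$$
Moreover,
$$e(0)\leq L^d\sum_{a\in\Lambda}\ell^{-d}\int_{a+C_\ell}|f-f(a)|\leq L^{-1/2}
\qquad\mbox{for }\ell\leq\ell_0(L),$$
by the Lebesgue point condition. We may take $\ell_0(L)\to0$ as $L\to\infty$. Gronwall's
inequality, applied as long as $e\leq1$, gives $e(t)=O(L^{-1/2})$ on $[0,1]$ for large
$L$.

The set $U$ is covered by $O(L^d)$ balls of radius $\eta$, and $\chi\neq1$ only on a
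fraction $O(L^{-1/2})$ of $C_\ell$. This proves (\ref{real1}) with $O(L^{-1/2})$ in place
of $\varepsilon$.

{\em Entropy.} The first inequality in (\ref{real2}) now follows, for large $L$, from
Jensen's inequality on each $U_i$. For the second, the same estimates give
$$J_{ijkl}(t):=\ell^{-d}\int B_{ijkl}f_t(v)f_t(w)\,\D\mu
=K_{ijkl}x_i(t)x_j(t)+O(L^{-1/2}).$$
Indeed, (\ref{bilinear}) allows us to replace $f_t$ by $\bar f_t$, and then
(\ref{colour}) applies. By the convexity and homogeneity of $\Psi$,
$$\ell^{-d}D_B(f_t)\geq\frac14\sum_{i,j,k,l}\Psi\big(J_{ijkl}(t),J_{klij}(t)\big).$$
Let $L\to\infty$, with any choice of $\ell\leq\ell_0(L)$. Fatou's lemma and
(\ref{networkH}) give
$$\liminf\ \ell^{-d}\int_0^tD_B(f_s)\,\D s\geq H(x(0))-H(x(t)).$$
This bound is uniform in $t$, because the integrals increase with $t$ and the right side
is continuous. Finally, $\ell^{-d}\int_Uf\ln f\to H(x(0))$. Thus (\ref{real2}) holds for
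a sufficiently large $L$ and all $\ell\leq\ell_0(L)$.
\end{proof}

\section{Equivalence of the Boltzmann order and the entropy order\label{sec:equiv}}

We can now describe the limits of solutions together with the limits of their entropies.

\begin{theorem}\label{th:main}
Let $d\geq2$, let $g_t$ $(0\leq t\leq1)$ be a continuous curve in $X_M$, and let $h$ be a
continuous real function on $[0,1]$. The following conditions are equivalent.
\begin{enumerate}
\item[(a)] The function $h$ does not increase, $h(0)=H(g_0)$, and $H(g_t)\leq h(t)$ for
all $t$.
\item[(b)] For every $\varepsilon>0$ there is a smooth time-independent kernel such that
the solution of (\ref{BE}) with $f_0=g_0$ satisfies
\begin{equation}\label{main}
\boxed{\|f_t-g_t\|_{L^1}<\varepsilon,\qquad|H(f_t)-h(t)|<\varepsilon
\qquad(0\leq t\leq1).}
\end{equation}
\end{enumerate}
\end{theorem}

Two choices of $h$ deserve mention. The constant $h=H(g_0)$ is allowed for every curve
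with $H(g_t)\leq H(g_0)$. If $H(g_t)$ is continuous and does not increase, we may take
$h(t)=H(g_t)$, and then the entropies of the solutions converge to the entropy of the
curve.

\begin{proof}
Condition (b) implies (a) by the $H$-theorem and the lower semicontinuity of $H$. Assume
(a) and write $f=g_0$. If $f=f^*$, then $g_t$ and $h$ are constant, and we take $B=0$. So
let $\Delta=H(f)-H(f^*)>0$. It suffices to prove (\ref{main}) with a fixed multiple of
$\varepsilon$.

{\em Step 1: a broken line.} For $0<s<1$ and an integer $N$, put $g^0=f$, $h^0=H(f)$ and,
for $1\leq k\leq N$,
$$g^k=(1-s)g_{k/N}+sf^*,\qquad
h^k=(1-s)h(k/N)+sH(f^*)+\frac{s\Delta}{3}\Big(2-\frac kN\Big).$$
Then $h^0>h^1>\dots>h^N$. For $k\geq1$ we have $g^k\geq sf^*$ and, by convexity,
$H(g^k)<h^k$. The linear interpolations of these data converge uniformly to $g_t$ and
$h(t)$ as $s\to0$ and $N\to\infty$. So we may assume that $g_t$ and $h(t)$ are such
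interpolations.

{\em Step 2: lattices.} For $u\in(0,1/n)^d$ consider the box
$\Lambda_u=(u+n^{-1}\mathbb Z^d)\cap(-n,n)^d$ and the sums
$$S_n\psi(u)=n^{-d}\sum_{a\in\Lambda_u}\psi(a).$$
Regard $u$ as uniformly distributed. The mean of $|S_n\psi|$ is at most $\|\psi\|_{L^1}$.
Approximation by continuous functions with compact support therefore shows that
$S_n\psi\to\int\psi$ in the mean, for every $\psi\in L^1$.

Let $y^0$ be the restriction of $f$ to $\Lambda_u$. Take a bounded set $E\subset\{f>0\}$
of positive measure. The functions $\psi_n(v)=\prod_{e\in\{-1,0,1\}^d}1_E(v+e/n)$
converge to $1_E$ in $L^1$, so $S_n\psi_n\to|E|$ in the mean. Hence $y^0$ is positive on
a sub-box with probability tending to $1$.

For $k\geq1$ put
\begin{equation}\label{correction}
y^k_a=g^k(a)+1_{(0,1)^d}(a)\,\lambda^k\cdot\m(a),
\end{equation}
where $\lambda^k\in\R^{d+2}$ is determined by $M(y^k)=M(y^0)$. The matrix of this linear
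system is $S_n(1_{(0,1)^d}\,\m\otimes\m)$, and it converges to an invertible Gram matrix.
The right side is $S_n((f-g^k)\m)$, which tends to zero in probability. Thus
$\lambda^k\to0$ in probability. On the unit cube, $g^k$ is bounded below by a positive
constant. So $y^k$ is positive for small $\lambda^k$, and the correction changes $g^k\ln
g^k$ on this cube by at most $C|\lambda^k|(1+g^k)$. It follows that $n^{-d}H(y^k)\to
H(g^k)$ in probability for all $k\geq0$.

Hence there are measurable sets $G_n\subset(0,1/n)^d$ with $n^d|G_n|\to1$ such that the
following holds for $u\in G_n$. The vectors $y^k$ and the levels
$H(y^0),n^dh^1,\dots,n^dh^N$ satisfy the assumptions of Proposition~\ref{prop:network},
and
$$|n^{-d}H(y^0)-h^0|<\varepsilon,\qquad
n^{-d}\sum_{a\in\Lambda_u}|y^k_a-g^k(a)|<\varepsilon\quad\mbox{for all }k.$$
After removing a null set, $\Lambda_u$ also consists of Lebesgue points of $f\ln f$ and
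of all $g^k$.

{\em Step 3: gluing.} Fix $u\in G_n$. Apply Proposition~\ref{prop:network}, and then
Proposition~\ref{prop:kernel} with an accuracy chosen after the network. For all
sufficiently small $\ell$ we obtain a kernel supported in $U^4$, where
$U=\Lambda_u+C_\ell$. With $\omega=(n\ell)^d$, its solution satisfies, for all $t$,
\begin{equation}\label{block}
\begin{gathered}
\int_U|f_t-g_t|\leq5\varepsilon\omega,\qquad
\int_Uf_t\ln f_t\geq(h(t)-5\varepsilon)\omega,\\
\int_Uf\ln f-\int_0^tD_B(f_s)\,\D s\leq(h(t)+5\varepsilon)\omega.
\end{gathered}
\end{equation}
By Vitali's covering theorem, we can choose finitely many disjoint cubes
$u_j+C_{\ell_j}\subset(0,1/n)^d$ of this kind with $1\geq\sum_j\omega_j\geq
n^d|G_n|-1/n$. The corresponding sets $\Lambda_{u_j}+C_{\ell_j}$ are disjoint. Let $B$ be
the sum of their kernels. The solution evolves independently on these sets, the entropy
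productions add up, and $f_t=f$ on the complement $W_n$ of their union.

For a fixed integer $R$ and $n\geq R$, the set $W_n$ occupies the fraction
$1-\sum_j\omega_j$ of $(-R,R)^d$, and this fraction tends to zero. So the integrals of
$|f\ln f|$ and of all $g^k$ over $W_n$ tend to zero. Summing (\ref{block}), we get for
large $n$ and all $t$
\begin{equation}\label{three}
\|f_t-g_t\|_{L^1}<6\varepsilon,\qquad H(f_t)>h(t)-6\varepsilon,\qquad
H(f)-\int_0^tD_B(f_s)\,\D s<h(t)+6\varepsilon .
\end{equation}

{\em Step 4: smoothing.} Since $\mu$ is a Radon measure on $\R^{4d}$, the kernel $B$ is
an almost everywhere limit of uniformly bounded non-negative smooth functions with a
common compact support. Averaging over the group generated by (\ref{exchanges}) makes
them kernels. Fix a finite grid of times, including $0$ and $1$, such that $h$ varies by
less than $\varepsilon$ between neighbours. By Lemma~\ref{lem:standard}(ii), one of these
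smooth kernels satisfies the first inequality of (\ref{three}) for all $t$, and the other
two on the grid. By (\ref{Hthm}), $|H(f_t)-h(t)|<6\varepsilon$ on the grid. Since
$H(f_t)$ is monotonic, $|H(f_t)-h(t)|<7\varepsilon$ for all $t$.
\end{proof}

\begin{corollary}\label{cor:order}
For $f,g\in X_M$ the following are equivalent: (i) $f\succ g$; (ii) $H(f)\geq H(g)$;
(iii) $g$ is a limit of the values at $t=1$ of solutions of (\ref{BE}) with $f_0=f$ and
smooth time-independent kernels.
\end{corollary}
\begin{proof}
The set $\{g\in X_M:H(g)\leq H(f)\}$ is closed and positively invariant, so (i) implies
(ii). To get (iii) from (ii), apply Theorem~\ref{th:main} to $g_t=(1-t)f+tg$ and
$h=H(f)$. Clearly, (iii) implies (i).
\end{proof}

\begin{corollary}\label{cor:unique}
Every universal Lyapunov functional on $X_M$ has the form $F=\Phi(H)$ with a
non-decreasing $\Phi$.
\end{corollary}
\begin{proof}
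If $H(g)\leq H(f)$, then $F(g)\leq F(f)$ by Corollary~\ref{cor:order}(iii) and lower
semicontinuity. In particular, $H(g)=H(f)$ implies $F(g)=F(f)$.
\end{proof}

Let $\mathcal L\subset X_M$ be a set of conditions, for example, given values of some
higher moments. Call $f\in\mathcal L$ {\em minimal} if $f\succ g$ and $g\in\mathcal L$
imply $g\succ f$. The minimal elements form the Maxallent set of the Boltzmann order.

\begin{corollary}\label{cor:maxent}
The minimal elements of $\mathcal L$ are exactly the minimizers of $H$ on $\mathcal L$.
Each of them minimizes all universal Lyapunov functionals on $\mathcal L$ at once. If
$\mathcal L$ is convex, there is at most one minimal element.
\end{corollary}
\begin{proof}
Combine Corollaries~\ref{cor:order} and \ref{cor:unique} with the strict convexity of
$H$.
\end{proof}

\begin{remark}\label{rem:galilei}
Suppose that a bounded $B$, symmetric under (\ref{exchanges}), depends only on $z$ and
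$z'$. Then it does not change when all four velocities change sign. By uniqueness, an
even initial density stays even. Thus Theorem~\ref{th:main} and Corollary~\ref{cor:order}
are false if $B$ is required to be independent of $V$.
\end{remark}

\section{The spatially inhomogeneous gas\label{sec:torus}}

Let $\rr\in\T^d=\R^d/\mathbb Z^d$ be the position. Let $Y_M$ be the set of densities
$f(\rr,v)\geq0$ with $(1+|v|^2+|\ln f|)f\in L^1$ and with given total moments $M$, the
mass being positive. Now $H$ includes integration over $\rr$. As before, it is lower
semicontinuous on $Y_M$ in $L^1$, and its only minimizer is the uniform Maxwellian $f^*$.
Consider the equation
\begin{equation}\label{BEx}
\partial_tf+v\cdot\nabla_{\rr}f=Q_{B(t,\rr)}(f).
\end{equation}
The kernels $B(t,\rr)$ are jointly measurable, uniformly bounded and have a common
compact support. A non-negative $f\in C([0,T];L^1)$ is a {\em regular solution} if it
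satisfies (\ref{BEx}) along almost all characteristics, and its values at the four
velocities of a collision are bounded by one constant wherever $B>0$. For such solutions
the collision term is bounded, $M$ is conserved and $H$ does not increase (see the
Appendix).

\begin{theorem}\label{th:torus}
Let $d\geq2$ and $f,g\in Y_M$. Then $g$ is an $L^1$ limit of final values of regular
solutions of (\ref{BEx}) that start at $f$, with arbitrary kernels $B(t,\rr)$ and
arbitrary durations, if and only if $H(g)\leq H(f)$. Every lower semicontinuous
functional on $Y_M$ that does not increase along any regular solution is a non-decreasing
function of $H$.
\end{theorem}
\begin{proof}
Necessity follows from the $H$-theorem and lower semicontinuity. The last statement
follows from the first as in Corollary~\ref{cor:unique}. Let $H(g)\leq H(f)$. The case
$f=f^*$ is trivial. Otherwise, replacing $g$ by $(1-s)g+sf^*$ with small $s>0$, we may
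assume that $H(g)<H(f)$ and $g\geq sf^*$. We use a long free flight, a short burst of
collisions, and another long free flight.

Let $\mathcal S_t\psi(\rr,v)=\psi(\rr-tv,v)$. For every $\psi\in L^1$,
\begin{equation}\label{mixing}
\int\mathcal S_t\psi\,\D v\to\iint\psi\,\D v\,\D\rr\quad\mbox{in }L^1(\T^d)
\quad\mbox{as }|t|\to\infty.
\end{equation}
For $\psi={\rm e}^{2\pi{\rm i}k\cdot\rr}\psi_0(v)$ this is the Riemann--Lebesgue lemma,
and such functions span a dense subspace. Put $F=\mathcal S_Tf$ and $G=\mathcal S_{-T}g$,
and write $F_\rr$, $G_\rr$ for their velocity profiles at $\rr$. By (\ref{mixing}), as
$T\to\infty$, the moments of $F_\rr$ and $G_\rr$ tend to $M$, and their entropies tend to
$H(f)$ and $H(g)$, in $L^1(\T^d)$.

Correct $G_\rr$ on the unit cube, as in (\ref{correction}), to give it the moments of
$F_\rr$. The coefficients of the correction tend to zero in measure. So for large $T$
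there is a set $P\subset\T^d$ on which the corrected profile is positive, lies within
$\varepsilon$ of $G_\rr$ in $L^1$, and has smaller $H$ than $F_\rr$. The measure of $P$
tends to $1$. By (\ref{mixing}), we may also assume that $F+G$ has mass less than
$\varepsilon$ over the complement of $P$. Fix such a $T$.

By Corollary~\ref{cor:order}, for each $\rr\in P$ some kernel carries $F_\rr$ in unit
time to a distance less than $2\varepsilon$ from $G_\rr$. By Lemma~\ref{lem:standard}(ii)
and the separability of $L^1(\mu)$, this kernel can be taken from a fixed countable list.
Take the first suitable one. This choice is measurable in $\rr$, because solutions depend
continuously on the initial data. After a small reduction of $P$, only finitely many
kernels $B(\rr)$ occur. Put $B(\rr)=0$ outside $P$. The solution of
$\partial_tu=Q_{B(\rr)}(u)$ with $u_0=F$ then satisfies $\|u_1-G\|_{L^1}<3\varepsilon$.

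By Lemma~\ref{lem:standard}(iii) and dominated convergence in $\rr$, this inequality
remains true for the truncated operator $Q^n_{B(\rr)}$ of the Appendix, if $n$ is large.
That operator is globally Lipschitz in $L^1(\T^d\times\R^d)$, and $\mathcal S_t$ is a
strongly continuous group of isometries. By Duhamel's formula and Gronwall's inequality,
it also remains true for
$$\partial_tu+\tau\,v\cdot\nabla_{\rr}u=Q^n_{B(\rr)}(u),\qquad u_0=F,$$
if $\tau>0$ is small. After rescaling of time, this is a regular solution of (\ref{BEx})
of duration $\tau$. Put free flights of duration $T$ before and after it. The resulting
regular solution starts at $f$ and ends at $\mathcal S_Tu_1$, and $\|\mathcal
S_Tu_1-g\|_{L^1}=\|u_1-G\|_{L^1}<3\varepsilon$.
\end{proof}

\section{Examples: normal distributions, echoes and $f$-divergences}

{\em Normal distributions.} Let $g_0$ be a centred normal density with a non-scalar
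covariance matrix, and let $g_t$ be obtained by rotating it any number of times. Mass,
momentum, energy and $H$ are constant. By Theorem~\ref{th:main}, there is a smooth kernel
for which the space homogeneous gas performs these rotations, with any prescribed
accuracy and with arbitrarily small total entropy production.

Two centred normal densities are equivalent in the Boltzmann order as soon as their
covariances have equal traces and equal determinants. For $d=3$, take ${\rm diag}(2,2,9)$
and ${\rm diag}(1,6,6)$. Their Fisher informations are $10/9$ and $4/3$. The Fisher
information is lower semicontinuous, so some kernel increases it. Its monotonicity in
\cite{ISV2024} therefore depends on more than microreversibility.

{\em Echoes.} For any $f\in X_M$ take $g_t=\cos^2(\pi kt)f+\sin^2(\pi kt)f^*$ and
$h=H(f)$. The solution comes $\varepsilon$-close to the Maxwellian in $L^1$ and returns
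$\varepsilon$-close to $f$, and it does so $k$ times. This agrees with the $H$-theorem.
While the gas looks Maxwellian, almost all of the difference $H(f)-H(f^*)$ is kept in the
stores of Lemma~\ref{lem:store}.

{\em The $f$-divergences.} Let $\varphi$ be convex and lower semicontinuous on
$[0,\infty)$ and finite on $(0,\infty)$. Suppose that
$$H_\varphi(f\|f^*)=\int f^*\varphi(f/f^*)\,\D v$$
does not increase on $X_M$ for any smooth kernel. Then, for $x>0$,
\begin{equation}\label{onlyKL}
\boxed{\varphi(x)=c_0+c_1x+c_2\,x\ln x.}
\end{equation}
Indeed, after subtracting an affine function we have $\varphi\geq0$. So $H_\varphi$ is
lower semicontinuous by Fatou's lemma, and it is a function of $H$ by
Corollary~\ref{cor:unique}. Take a finite set of positive numbers $x_j$ that includes
$1/2$, $1$ and $2$, and weights $s_j>0$ with $\sum s_j=\sum s_jx_j=1$. By Lyapunov's
convexity theorem for non-atomic vector measures, $\R^d$ has a partition into sets $E_j$
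with $\int_{E_j}\m f^*=s_jM$. The density $f=\sum_jx_j1_{E_j}f^*$ belongs to $X_M$. Up to
the factor $\int f^*$, its values of $H-H(f^*)$ and $H_\varphi$ are $\sum s_jx_j\ln x_j$
and $\sum s_j\varphi(x_j)$. Thus every variation of the weights that annihilates $1$, $x$
and $x\ln x$ also annihilates $\varphi$. This gives (\ref{onlyKL}) on the chosen finite
set. The coefficients are determined by the values at $1/2$, $1$ and $2$, so they do not
depend on the set.

\section{Conclusion}

In \cite{Maxallent}, several global relations between distributions are compared for
Markov chains. Their counterparts on $X_M$ are:
\begin{enumerate}
\item $g$ can be approached from $f$ by solutions with single time-independent kernels;
\item $f\succ g$ in the Boltzmann order;
\item $F(f)\geq F(g)$ for all universal Lyapunov functionals $F$;
\item $H(f)\geq H(g)$.
\end{enumerate}
For Markov chains, attainability is more restrictive than the comparison of all
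$f$-divergences, which is in turn more restrictive than the comparison of one. For binary
collisions in a continuum of velocities, all four relations coincide. Any argument about
(\ref{BE}) that uses only the conservation laws and microreversibility can therefore give
no closed restriction on the future density beyond the values of $M$ and the inequality
for $H$.

The uncertainty of uncertainty thus depends on the mechanism by which a system relaxes.
The axiomatic selection of the classical entropy relies on a trace form and on additivity
\cite{GorGorJudge2010}. Here it is selected by the collisions themselves, and the
Maxallent set shrinks to the Maxent distribution whenever the latter exists
(Corollary~\ref{cor:maxent}).

The kernels that we construct are very far from those of real molecules, and we have no
useful bound on their size in terms of $\varepsilon$. We have proved approximate
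attainability only. The order generated by the Galilean invariant kernels is different
(Remark~\ref{rem:galilei}), and we leave its description open.

\section*{Appendix. Solutions with bounded kernels}

The facts below are standard in the theory of bounded kernels; see \cite{Arkeryd1972}. We
give the arguments because our kernels depend on $V$ and sometimes on time.

Let $\zeta_n(s)=\min\{1,(n+1-s)_+\}$. The {\em truncated operator} $Q_B^n(u)$ is the
collision operator applied to $u_+$, with the kernel
\begin{equation}\label{cut}
B\,\zeta_n(u(v))\,\zeta_n(u(w))\,\zeta_n(u(v'))\,\zeta_n(u(w')).
\end{equation}
Its integrand is $B$ times a globally Lipschitz function of the four values of $u$ that
vanishes at zero. All four marginals of $B\,\D\mu$ have bounded densities. So $Q^n_B$ is
globally Lipschitz in $L^1$, with or without the variable $\rr$, and the truncated
equation has a unique global solution. This solution stays non-negative, because
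$Q^n_B(u)\geq0$ where $u<0$. It is a regular solution of the Boltzmann equation with the
time-dependent kernel (\ref{cut}).

Let $f$ be any regular solution with $f_0\in Y_M$. Conservation of $M$ follows from
(\ref{exchanges}). For $\delta>0$ write $p=f(v)f(w)$ and
$p_\delta=(f(v)+\delta)(f(w)+\delta)$, and define $p'$, $p'_\delta$ in the same way for
$(v',w')$. Differentiate along characteristics, and integrate over $\T^d$ and over a ball
that contains all colliding velocities:
\begin{align*}
\frac{\D}{\D t}\iint(f+\delta)\ln(f+\delta)
&=-\frac14\iint B\,(p-p')\ln\frac{p_\delta}{p'_\delta}\,\D\mu\,\D\rr\\
&=-\frac14\iint B\,\Psi(p_\delta,p'_\delta)\,\D\mu\,\D\rr+O(\delta|\ln\delta|).
\end{align*}
Outside the ball there is only free flight, which preserves $H$. Integrate in time and
let $\delta\to0$. Fatou's lemma gives (\ref{Hthm}), integrated over $\rr$, for regular
solutions.

\begin{lemma}\label{lem:standard}
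Let $f_0\in X_M$. Let the kernels below be uniformly bounded, have a common compact
support, and depend measurably on $t\in[0,1]$.
\begin{enumerate}
\item[(i)] Equation (\ref{BE}) has a unique solution in $C([0,1];L^1)$. It is
non-negative, conserves $M$, and depends continuously on $f_0$ in $L^1$.
\item[(ii)] If $B_j\to B$ in the measure $\D t\,\D\mu$, then the solutions converge,
$f^j_t\to f_t$ in $L^1$, uniformly in $t$. Moreover,
$$\liminf_j H(f^j_t)\geq H(f_t),\qquad
\liminf_j\int_0^tD_{B_j}(f^j_s)\,\D s\geq\int_0^tD_B(f_s)\,\D s .$$
\item[(iii)] The solutions of $\partial_tu=Q^n_B(u)$, $u_0=f_0$, converge to $f_t$ in
$L^1$ as $n\to\infty$. The solution $f_t$ lies in $X_M$ and satisfies (\ref{Hthm}).
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By the invariance of $\mu$, the operator $Q_B$ comes from a bilinear map on $L^1$ of
norm at most $2\sup B$. This gives local existence, uniqueness and continuous dependence.
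For large $c$, the map $f\mapsto Q_B(f)+cf$ preserves non-negativity on a given ball of
$L^1$, so Picard iteration for $\partial_tf+cf=Q_B(f)+cf$ gives $f_t\geq0$. The
symmetries (\ref{exchanges}) give conservation of $M$, and conservation of mass makes the
solution global.

(ii) We have
$$\|f^j_t-f_t\|_{L^1}\leq C\int_0^t\|f^j_s-f_s\|_{L^1}\D s
+2\int_0^1\!\!\int|B_j-B|\,f_s(v)f_s(w)\,\D\mu\,\D s .$$
The last term tends to zero by dominated convergence, and Gronwall's inequality applies.
The two lower bounds follow from Fatou's lemma along almost everywhere convergent
subsequences.

(iii) The truncated solution exceeds $n$ only on a set of measure at most
$\|f_0\|_{L^1}/n$. Hence the kernels (\ref{cut}) converge to $B$ in measure. The
truncated solutions are regular and so satisfy (\ref{Hthm}). Now apply (ii).
\end{proof}

\end{document}
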